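# Sharp Rates for Offline Goal-Conditioned Reinforcement Learning with General Function Approximation and Single-Policy Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline goal-conditioned reinforcement learning (GCRL) seeks goal-reaching policies from a fixed dataset. Zhu and Zhang (2023) analyzed VP-learning, which minimizes a $\chi^2$-regularized dual objective and then fits a policy by weighted maximum likelihood. Under realizability and single-policy concentrability, they bounded its suboptimality by $\tilde O(N^{-1/12})$ and asked whether $\tilde O(N^{-1/2})$ is attainable. We determine the optimal rate in the setting of their main theorem, which has deterministic dynamics. With a smoothed likelihood, VP-learning achieves $\tilde O(N^{-1/3})$, and their lower bound on action probabilities is no longer needed. We prove that no algorithm can do better under these assumptions. More generally, for the power divergence of order $p\in(1,2]$, the optimal rate is $\tilde\Theta(N^{-1/(p+1)})$. Taking $p$ at or near $1$ yields $\tilde O(N^{-1/2})$ from two ordinary minimizations, without completeness or a value gap. For stochastic dynamics, we improve their rate from $N^{-1/12}$ to $N^{-1/4}$.

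## 1 Introduction

Offline GCRL trains one policy for many goals using only logged transitions. In large state spaces, a useful guarantee should ask little of both the data and the function classes. Ideally, the data cover one good policy (single-policy concentrability), and each class contains one target function (realizability). It is also desirable to avoid saddle-point problems, which are hard to solve reliably.

Zhu and Zhang (2023) met these requirements with VP-learning, a variant of the GoFAR algorithm of Ma et al. (2022). Their main theorem bounds the suboptimality in deterministic dynamics by

$$
V_{\max}\,C\left(\frac{\log(1/\tau)\,\ell}{\tau^2}\right)^{1/3}N^{-1/12}. \tag{1}
$$

Here $N$ is the sample size, $C$ is the concentrability coefficient, $\ell$ is the logarithmic size of the function classes, and $\tau$ is an assumed lower bound on all action probabilities. The known $N^{-1/2}$ guarantees require additional structure. This leaves the following question:

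> *What is the best rate that realizability and single-policy concentrability permit, and can it be reached without minimax optimization?*

We answer it for deterministic dynamics. The answer depends on the regularizer whose solution is assumed realizable. Omitting $V_{\max}$, $\tau$ and logarithmic factors, the rates are as follows.

| Regularizer | Zhu and Zhang | Upper bound (Theorem 1) | Lower bound (Theorem 2) |
|---|---|---|---|
| $\chi^2$ ($p=2$) | $C\ell^{1/3}N^{-1/12}$ | $(C^2\ell/N)^{1/3}$ | $(C^2\ell/N)^{1/3}$ |
| Fixed $p\in(1,2)$ | – | $(C^p\ell/N)^{1/(p+1)}$ | $(C^p\ell/N)^{1/(p+1)}$ |
| $p=1+1/\log N$ | – | $(C\ell/N)^{1/2}$ | $(C\ell/N)^{1/2}$ |
| KL ($p=1$) | – | $(C\ell/N)^{1/2}$ | – |

The first row uses a subset of the assumptions behind (1). It lowers the sample complexity from $\epsilon^{-12}$ to $\epsilon^{-3}$ and rules out $\epsilon^{-2}$. The last two rows reach $\epsilon^{-2}$ by changing the regularizer, with realizability assumed for the new regularized solution.

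### 1.1 Related Work

**Offline RL with realizability and single-policy concentrability.** Zhan et al. (2022) obtain $N^{-1/6}$ from realizable value functions and density ratios. Their method solves a minimax problem and handles stochastic dynamics without a model class. The $N^{-1/2}$ rate is known under any of the following:

- completeness-type conditions (Xie et al., 2021; Rashidinejad et al., 2023; Ozdaglar et al., 2023);
- a value gap (Chen and Jiang, 2022);
- realizability of every candidate policy's value function (Zhu et al., 2023);
- a realizable model (Uehara and Sun, 2022).

These methods all use minimax or robust optimization.

**Regularized objectives and ratio estimation.** Liu et al. (2026), improving on Uehara et al. (2023), obtain $\epsilon^{-2}$ sample complexity for soft $Q$-learning. Their guarantee concerns the regularized return and needs an additional condition such as weight realizability or completeness. Zhao et al. (2025) give sharp rates for regularized contextual bandits. Our bounds concern the unregularized return. Van der Laan and Kallus (2026) estimate occupancy ratios without completeness or saddle points, for the evaluation of a given policy.

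**Dual methods and offline GCRL.** The dual objective appears in REPS (Peters et al., 2010), OptiDICE (Lee et al., 2021) and GoFAR. Belousov and Peters (2017) used it with power divergences. Our contribution is its statistical analysis.

**Proof techniques.** We use the Bernstein-condition approach to fast rates (Bartlett and Mendelson, 2006) in offset form (Liang et al., 2015). Smoothing the log-loss is a standard device. Comparing policies through the Hellinger distance between trajectory laws follows Foster et al. (2024). Our lower bound hides transitions among many states, as in Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026).

## 2 Preliminaries

**Basic notation.** We write $t_+=\max\{t,0\}$, and $\lesssim$ hides universal constants. The relation $d\ll\mu$ means that $d$ is absolutely continuous with respect to $\mu$. All functions are measurable.

**Goal-conditioned Markov decision processes.** We combine a state and a goal into $x=(s,g)$ and write $z=(x,a)$. The action set $\mathcal A$ is finite. The transition kernel $P$ leaves the goal unchanged, the reward $r(x)\in[0,1]$ is deterministic, and $x_0\sim\rho$. For a discount factor $\gamma\in[0,1)$, let $H=1/(1-\gamma)$.

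A policy $\pi$ has occupancy $d^\pi=(1-\gamma)\sum_t\gamma^t\Pr^\pi(z_t\in\cdot)$ and return $J(\pi)=\mathbb E_{d^\pi}r$. Let $\pi^*$ maximize $J$. For bounded $V$, set $A_V(z)=r(x)+\gamma PV(z)-V(x)$. Telescoping gives

$$
J(\pi)=(1-\gamma)\mathbb E_\rho V+\mathbb E_{d^\pi}A_V. \tag{2}
$$

**Offline data.** We observe $N\ge2$ i.i.d. transitions $(x_i,a_i,r_i,x_i')$ with $z_i\sim\mu$, and $N_0\ge N$ i.i.d. draws from $\rho$. Their empirical averages are denoted by $\hat{\mathbb E}$ and $\hat{\mathbb E}_0$. The upper bounds allow any $\mu$. In the lower bound, $\mu$ is the occupancy of a behavior policy, as in Zhu and Zhang (2023).

**Function approximation.** The learner has a finite class $\mathcal V$ of functions with values in $[0,V_{\max}]$ and a finite policy class $\Pi$. We write $\Lambda=2+\log(N|\mathcal A|)$.

## 3 Algorithms

For $p\in[1,2]$, define $f$ on $[0,\infty)$ by $f(1)=f'(1)=0$ and $f''(w)=w^{p-2}$. Thus $p=2$ gives $f(w)=(w-1)^2/2$, the choice of Zhu and Zhang, and $p=1$ gives the KL divergence. For $\alpha>0$, consider

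$$
\max_{\pi:\,d^\pi\ll\mu}\ J(\pi)-\alpha\,\mathbb E_\mu f(d^\pi/\mu). \tag{3}
$$

Let $\pi_\alpha^*$ be a solution, with occupancy $d^*$ and ratio $w^*=d^*/\mu$.

**Assumption 1 (Single-policy concentrability).** $w^*\le C$ holds $\mu$-almost everywhere. Necessarily $C\ge1$.

The conjugate $\phi(t)=\sup_{w\ge0}\{wt-f(w)\}$ and its derivative $\omega=\phi'$ are

$$
\phi(t)=\frac{\omega(t)^p-1}{p},\qquad \omega(t)=\big(1+(p-1)t\big)_+^{1/(p-1)},
$$

with $\omega(t)=e^t$ when $p=1$. Note that $\omega(f'(w))=w$ for $w>0$.

**Proposition 1 (Dual form).** *Let $L(V)=\frac{1-\gamma}{\alpha}\mathbb E_\rho V+\mathbb E_\mu\phi(A_V/\alpha)$. A bounded $V$ minimizes $L$ over bounded functions if and only if $\omega(A_V/\alpha)\,\mu$ is the occupancy of a policy. In that case it is the unique optimal occupancy of (3).*

This is standard duality, and Appendix A recalls the proof.

### 3.1 $V$-Learning

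**Assumption 2 (Value realizability).** $\mathcal V$ contains a dual solution $V_\alpha^*$. That is, $w^*=\omega(A^*/\alpha)$ holds $\mu$-almost everywhere, where $A^*=A_{V_\alpha^*}$.

In deterministic dynamics, $A_V(z_i)=r_i+\gamma V(x_i')-V(x_i)$ is observed. We compute

$$
\hat V\in\arg\min_{V\in\mathcal V}\hat L(V),\qquad
\hat L(V)=\frac{1-\gamma}{\alpha}\hat{\mathbb E}_0V+\hat{\mathbb E}\,\phi(A_V/\alpha), \tag{4}
$$

and set $\hat w=\omega(A_{\hat V}/\alpha)$. For $p=2$, this is the $V$-learning step of Zhu and Zhang. Appendix D treats stochastic dynamics.

### 3.2 Policy Learning

**Assumption 3 (Policy realizability).** $\pi_\alpha^*\in\Pi$.

For a policy $\pi$, define its smoothed version $\bar\pi=(1-1/N)\pi+1/(N|\mathcal A|)$. The output is

$$
\hat\pi\in\arg\max_{\bar\pi:\ \pi\in\Pi}\ \hat{\mathbb E}\big[\hat w(x,a)\log\bar\pi(a\mid x)\big]. \tag{5}
$$

We call steps (4) and (5) *smoothed VP-learning*. Both steps use the same data.

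Zhu and Zhang also assume that every policy in $\Pi$, including $\pi_\alpha^*$, gives each action probability at least $\tau$. Removing this assumption matters, however small $\tau$ is.

**Proposition 2.** *Let $p=2$ and let Assumptions 1 and 2 hold. If $\pi_\alpha^*(a\mid x)\ge\tau>0$ everywhere, then every policy $\pi$ satisfies $d^\pi\ll\mu$ and $J(\pi^*)-J(\pi)\le\alpha C$.*

Thus the extra assumption excludes every instance that has a substantially suboptimal policy. The proof is in Appendix A.

## 4 Theoretical Guarantees

We analyze the two steps separately, combine them, and then give the lower bound. The steps are linked by the Hellinger error of the weights,

$$h=\big(\sqrt{\hat w}-\sqrt{w^*}\big)^2 .$$

We also write

$$
B=2C^{p-1}+\frac{2V_{\max}}{\alpha},\qquad
\Gamma=f'(C)-f'(1/N)=\int_{1/N}^C w^{p-2}\,dw\le C^{p-1}\min\Big\{\frac1{p-1},\ \log(CN)\Big\}.
$$

### 4.1 Analysis of $V$-Learning

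**Lemma 1 (Accuracy of the weights).** *Suppose the dynamics are deterministic and Assumptions 1 and 2 hold. For any $\ell\ge1$, with probability at least $1-3|\mathcal V|e^{-\ell}$,*

$$\hat{\mathbb E}h\le(68\,CB\ell/N)^{1/p}.$$

*Proof sketch.* The dual objective is not strongly convex. However, its first-order sampling noise involves $A_V-A^*$ only under $d^*$. This includes the initial-state noise, as one sees by telescoping along $\pi_\alpha^*$. The objective has enough curvature under $d^*$ to absorb this noise. See Appendix B.

### 4.2 Analysis of Policy Learning

Define $\kappa(\pi)=\mathbb E_{x\sim d^*}\mathrm{KL}\big(\pi_\alpha^*(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\big)$.

**Lemma 2 (Weighted maximum likelihood).** *Suppose Assumptions 1 and 3 hold. For any $\ell\ge1$, with probability at least $1-|\Pi|e^{-\ell}$, the solution of (5) satisfies*

$$\kappa(\hat\pi)\le10\Lambda\,\hat{\mathbb E}h+16\,C\Lambda\ell/N$$

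*simultaneously for all nonnegative weights $\hat w$.*

Pinsker's inequality would now give a loss of order $\sqrt\kappa$. The next lemma gives a loss linear in $\kappa$. The reason is that the actions used by $\pi_\alpha^*$ are all nearly equally good, so we pay only for leaving that set of actions.

**Lemma 3 (From likelihood to return).** *Under Assumptions 1 and 2, in any dynamics, all policies $\pi,\pi'$ with $d^\pi\ll\mu$ satisfy*

$$J(\pi)-J(\pi')\le\alpha\Gamma+2V_{\max}\big(\kappa(\pi')+1/N\big).$$

Both lemmas are proved in Appendix C.

### 4.3 Main Theorem: Statistical Rate of Suboptimality

**Theorem 1 (Upper bound).** *Suppose the dynamics are deterministic and Assumptions 1–3 hold for the chosen $p\in[1,2]$ and $\alpha>0$. Let $\delta\in(0,1)$ and $\ell=\log(4|\mathcal V||\Pi|/\delta)$. With probability at least $1-\delta$, smoothed VP-learning satisfies, for every $\pi$ with $d^\pi\ll\mu$,*

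$$
J(\pi)-J(\hat\pi)\le\alpha\Gamma+20V_{\max}\Lambda\Big(\frac{68\,CB\ell}{N}\Big)^{1/p}+33V_{\max}\Lambda\frac{C\ell}{N}. \tag{6}
$$

*In particular, if $\varepsilon=(C^p\ell/N)^{1/(p+1)}\le1$ and $\alpha=V_{\max}\varepsilon/C^{p-1}$, then*

$$
J(\pi)-J(\hat\pi)\lesssim V_{\max}\Lambda\Big(\frac{C^p\ell}{N}\Big)^{1/(p+1)}. \tag{7}
$$

*Proof.* Lemmas 1–3 and a union bound give (6). For (7), the condition $\varepsilon\le1$ implies $C\le N$, so $\alpha\Gamma\le2V_{\max}\Lambda\varepsilon$. Next, $CB\le4C^p/\varepsilon$, so $CB\ell/N\le4\varepsilon^p$. Finally, $C\ell/N\le\varepsilon^{p+1}\le\varepsilon$. ∎

The theorem applies to $\pi=\pi^*$ whenever $d^{\pi^*}\ll\mu$, with no bound on that density ratio. By Proposition 2, this condition is automatic under the assumptions of Zhu and Zhang. As in their theorem, the assumptions are imposed at the value of $\alpha$ in use.

For $p=2$, (7) replaces (1) by $V_{\max}\Lambda(C^2\ell/N)^{1/3}$. For $p=1$, it gives $V_{\max}\Lambda\sqrt{C\ell/N}$. The latter rate also holds for $p=1+1/\log N$ when $N\ge3$, since then $C^p\le eC$ and $\varepsilon\le e^{1/4}\sqrt{C^p\ell/N}$.

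### 4.4 A Matching Lower Bound

**Theorem 2 (Lower bound).** *Fix $p\in(1,2]$, $\alpha>0$, $C\ge4$ and integers $N,K\ge1$. For every algorithm, there is a finite deterministic MDP with one goal, four actions and $\gamma=1/2$, together with $\mu$, $\mathcal V$ and $\Pi$, such that:*

1. *$\mu$ is the occupancy of a stationary policy that gives every action positive probability, and $d^{\pi^*}\le2C\mu$;*
2. *Assumptions 1–3 hold with $V_{\max}=3$ and $|\mathcal V|,|\Pi|\le2^K$;*
3. *the algorithm's output satisfies*

$$
\mathbb E\big[J(\pi^*)-J(\hat\pi)\big]\ge\frac{p-1}{4096}\min\Big\{1,\ \alpha C^{p-1}+\Big(\frac{CK}{\alpha N}\Big)^{1/p}\Big\}. \tag{8}
$$

*The algorithm may know $r$ and $\rho$, and may output a policy outside $\Pi$.*

At least one of the two summands in (8) is at least $(C^pK/N)^{1/(p+1)}$. Hence no choice of $\alpha$ improves on (7), apart from logarithmic factors and the factor $p-1$. For fixed $p$, the bounds (6) and (8) in fact agree up to logarithmic factors at each $\alpha$ in the nontrivial range.

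*Proof sketch.* With probability $\eta$, the agent starts at a fork where one action leads to a trap. Isolated transitions do not show which action this is. A dual solution can rule out the wrong action with a value difference of only about $\alpha\eta^{p-1}$. We create that difference with a reward $T$ steps away, where $\gamma^T\approx\alpha\eta^{p-1}$. The only informative transitions then have probability about $\eta\gamma^T/C\approx\alpha\eta^p/C$. They are likely to be absent from the data when $\eta^p\lesssim C/(\alpha N)$. Appendix E gives the full proof.

## 5 Conclusions

In deterministic dynamics, realizability of the $\chi^2$-regularized solution and single-policy concentrability give the optimal rate $\tilde\Theta(N^{-1/3})$. Smoothed VP-learning attains it. With a regularizer at or near KL, the same two minimizations attain $\tilde O(N^{-1/2})$.

Several questions remain open. Our lower bound fixes the discount factor, so it does not settle the dependence on the horizon. It also does not cover $p=1$, or classes that realize the solutions for many values of $\alpha$ at once. For stochastic dynamics with a realizable model, Theorem 3 in Appendix D gives $\tilde O(N^{-1/4})$ without minimax optimization. This falls short of the $N^{-1/2}$ rate that Uehara and Sun (2022) obtain with it.

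## Appendix A. Proofs of the Propositions in Section 3

**Proof of Proposition 1.** Let $w=d^\pi/\mu$. By (2) and the definition of $\phi$,

$$
J(\pi)-\alpha\mathbb E_\mu f(w)=(1-\gamma)\mathbb E_\rho V+\alpha\,\mathbb E_\mu\big[wA_V/\alpha-f(w)\big]\le\alpha L(V).
$$

Equality holds exactly when $w=\omega(A_V/\alpha)$ almost everywhere. So if $\omega(A_V/\alpha)\mu$ is an occupancy, it is the unique optimal one and $V$ minimizes $L$.

Conversely, let $V$ minimize $L$. Differentiating in any bounded direction $F$ gives

$$(1-\gamma)\mathbb E_\rho F+\mathbb E_\mu\big[\omega(A_V/\alpha)(\gamma PF-F)\big]=0.$$

This is the Bellman flow constraint, which characterizes occupancies. ∎

**Proof of Proposition 2.** For any $\pi$, the law of $z_t$ under $\pi$ is at most $\tau^{-t-1}$ times its law under $\pi_\alpha^*$. Hence $d^\pi\ll d^*\ll\mu$. Where $w^*>0$, we have $A^*=\alpha(w^*-1)\in[-\alpha,\alpha(C-1)]$. By (2) with $V=V_\alpha^*$, all returns lie in one interval of length $\alpha C$. ∎

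## Appendix B. Proof for $V$-Learning

### B.1 Key Lemmas

We use two elementary facts. First, let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, and let $\lambda>0$ satisfy $\lambda|Z|\le1$. With probability at least $1-e^{-\ell}$,

$$
\frac1n\sum_iZ_i\ge\mathbb EZ-\lambda\mathbb EZ^2-\frac{\ell}{\lambda n}. \tag{9}
$$

This follows from $e^{-y}\le1-y+y^2$ for $|y|\le1$ and Markov's inequality. Second,

$$
e^y-1-y\ge\frac{y^2}{2+|y|}\qquad(y\in\mathbb R). \tag{10}
$$

This is clear for $y\ge0$. For $y<0$, it is equivalent to $\tanh(|y|/2)\le|y|/2$.

**Lemma 4 (Curvature of the dual).** *For $t,t_0\in\mathbb R$, let $w=\omega(t)$, $w_0=\omega(t_0)$ and*

$$R(t,t_0)=\phi(t)-\phi(t_0)-w_0(t-t_0)=\int_{t_0}^t(\omega(s)-w_0)\,ds\ \ge0.$$

*Then:*

*(i) $(\sqrt w-\sqrt{w_0})^{2p}\le2R(t,t_0)$;*

*(ii) if $w_0>0$, then $R(t,t_0)\ge\dfrac{w_0(t-t_0)^2}{2w_0^{p-1}+|t-t_0|}$.*

*Proof.* (i) Let $m=\max\{w,w_0\}$, which we may assume is positive. Between $t_0$ and $t$, we have $0\le\omega'\le m^{2-p}$ almost everywhere. Therefore

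$$R(t,t_0)\ge m^{p-2}\int_{t_0}^t(\omega-w_0)\,\omega'\,ds=\tfrac12m^{p-2}(w-w_0)^2.$$

The quantity $(\sqrt w-\sqrt{w_0})^2$ is at most both $m$ and $(w-w_0)^2/m$. Its $p$-th power is therefore at most $m^{p-2}(w-w_0)^2$.

(ii) Put $y=(t-t_0)/w_0^{p-1}$. The identity $\omega(t_0+s)=w_0\,\omega(s/w_0^{p-1})$ gives

$$R(t,t_0)=w_0^p\int_0^y(\omega(s)-1)\,ds.$$

If $y\ge0$, the integral is at least $y^2/2$, because $\omega(s)\ge1+s$. If $y<0$, it is at least $e^y-1-y$, because $\omega(s)\le e^s$. By (10), in both cases $R(t,t_0)\ge w_0^py^2/(2+|y|)$, which is the claim. ∎

### B.2 Proof of Lemma 1

Fix $V\in\mathcal V$ and define

$$
\Delta=\frac{V-V_\alpha^*}{\alpha},\qquad u=\frac{A_V-A^*}{\alpha}=\gamma P\Delta-\Delta,
$$

$$
X=w^*u,\qquad Y=(1-\gamma)\Delta,\qquad q=\frac{w^*u^2}{B},\qquad R_V=R(A_V/\alpha,\,A^*/\alpha).
$$

By Assumption 2,

$$
\hat L(V)-\hat L(V_\alpha^*)=\hat{\mathbb E}_0Y+\hat{\mathbb E}X+\hat{\mathbb E}R_V. \tag{11}
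$$

Since $|u|\le2V_{\max}/\alpha$ and $w^*\le C$, Lemma 4(ii) gives $R_V\ge q$.

*Moments.* Telescoping along a trajectory of $\pi_\alpha^*$ gives

$$Y(x_0)=-(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^{\pi_\alpha^*}[u(z_t)\mid x_0].$$

Hence $\mathbb E_\rho Y=-\mathbb E_{d^*}u=-\mathbb E_\mu X$. Write $Q=\mathbb E_\mu q$. Jensen's inequality gives $\mathbb E_\rho Y^2\le\mathbb E_{d^*}u^2=BQ$. Using also $w^*\le C$ and $|u|,|\Delta|\le B$, we obtain

$$
|X|,\ |Y|,\ q\le CB,\qquad \mathbb E_\mu X^2,\ \mathbb E_\rho Y^2,\ \mathbb E_\mu q^2\le CBQ. \tag{12}
$$

*Concentration.* Apply (9) to $X$ and $Y$ with $\lambda=1/(8CB)$, and to $q$ with $\lambda=1/(2CB)$. With probability at least $1-3|\mathcal V|e^{-\ell}$, every $V\in\mathcal V$ satisfies

$$
\hat{\mathbb E}_0Y+\hat{\mathbb E}X\ge-\frac Q4-\frac{16CB\ell}{N},\qquad
\hat{\mathbb E}q\ge\frac Q2-\frac{2CB\ell}{N}.
$$

Substituting these bounds and $R_V\ge(R_V+q)/2$ into (11) yields

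$$\hat L(V)-\hat L(V_\alpha^*)\ge\tfrac12\hat{\mathbb E}R_V-17CB\ell/N.$$

The left side is nonpositive at $\hat V$, so $\hat{\mathbb E}R_{\hat V}\le34CB\ell/N$. By Jensen's inequality and Lemma 4(i),

$$(\hat{\mathbb E}h)^p\le\hat{\mathbb E}h^p\le68CB\ell/N.\qquad∎$$

## Appendix C. Proofs for Policy Learning

### C.1 Proof of Lemma 2

Fix $\pi\in\Pi$. Let $\xi=\log(\bar\pi_\alpha^*/\bar\pi)$ and $m=\mathbb E_{d^*}\xi+2/N$. Smoothing ensures that

$$2+|\xi|\le\Lambda,\qquad \pi_\alpha^*/\bar\pi_\alpha^*\le(1-1/N)^{-1}\le1+2/N.$$

The second inequality gives both $\kappa(\bar\pi)\le m$ and $\mathbb E_{d^*}e^{-\xi}\le1+2/N$. By (10),

$$\mathbb E_{d^*}\xi^2\le\Lambda\,\mathbb E_{d^*}[e^{-\xi}-1+\xi]\le\Lambda m.$$

Set $Z=w^*\big(\xi-\xi^2/(4\Lambda)\big)$. Then

$$|Z|\le\tfrac54C\Lambda,\qquad \mathbb E_\mu Z\ge\tfrac34m-\tfrac2N,\qquad \mathbb E_\mu Z^2\le\tfrac{25}{16}C\Lambda m.$$

Apply (9) with $\lambda=1/(7C\Lambda)$. With probability at least $1-|\Pi|e^{-\ell}$, every $\pi\in\Pi$ satisfies

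$$
\hat{\mathbb E}Z\ge\frac m2-\frac2N-\frac{7C\Lambda\ell}{N}. \tag{13}
$$

This event does not involve $\hat w$. For any nonnegative weights, $|\hat w-w^*|\le2\sqrt{w^*h}+h$, and so

$$|\hat w-w^*|\,|\xi|\le\frac{w^*\xi^2}{4\Lambda}+5\Lambda h.$$

It follows that $Z\le\hat w\xi+5\Lambda h$. For $\bar\pi=\hat\pi$, optimality in (5) and Assumption 3 give $\hat{\mathbb E}[\hat w\xi]\le0$. Combining this with (13),

$$\kappa(\hat\pi)\le m\le10\Lambda\hat{\mathbb E}h+\frac{14C\Lambda\ell+4}{N}.$$

The lemma follows because $C\Lambda\ell\ge2$. ∎

### C.2 Proof of Lemma 3

*The comparator.* Assumptions 1 and 2 imply $A^*\le\alpha f'(C)$ $\mu$-almost everywhere. Since $d^\pi\ll\mu$, (2) gives

$$
J(\pi)\le(1-\gamma)\mathbb E_\rho V_\alpha^*+\alpha f'(C). \tag{14}
$$

*Return before exit.* Let $G=\{z:A^*(z)\ge\alpha f'(1/N)\}$. Outside $G$ we have $w^*\le1/N$, so $d^*(G^c)\le1/N$. Let $T$ be the first time at which $z_t\notin G$, with the convention $\gamma^\infty=0$. The event $\{t<T\}$ is determined by $z_0,\dots,z_t$, so telescoping gives

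$$
\mathbb E^{\pi'}\sum_{t<T}\gamma^tr(x_t)=\mathbb E_\rho V_\alpha^*+\mathbb E^{\pi'}\sum_{t<T}\gamma^tA^*(z_t)-\mathbb E^{\pi'}\big[\gamma^TV_\alpha^*(x_T)\big].
$$

Rewards are nonnegative and $f'(1/N)\le0$. Therefore

$$
J(\pi')\ge(1-\gamma)\mathbb E_\rho V_\alpha^*+\alpha f'(1/N)-(1-\gamma)V_{\max}\,\mathbb E^{\pi'}\gamma^T. \tag{15}
$$

*Probability of exit.* Draw an independent time $\nu$ with $\Pr(\nu\ge t)=\gamma^t$. Let $\mathbb Q^*$ and $\mathbb Q'$ be the laws of $(\nu,z_0,\dots,z_\nu)$ under $\pi_\alpha^*$ and $\pi'$. For the event $E=\{T\le\nu\}$,

$$\mathbb Q'(E)=\mathbb E^{\pi'}\gamma^T,\qquad \mathbb Q^*(E)\le H\,d^*(G^c)\le H/N.$$

The chain rule gives $\mathrm{KL}(\mathbb Q^*\|\mathbb Q')=H\kappa(\pi')$. Since KL divergence dominates squared Hellinger distance,

$$\big(\sqrt{\mathbb Q'(E)}-\sqrt{\mathbb Q^*(E)}\big)^2\le H\kappa(\pi').$$

Thus $\mathbb E^{\pi'}\gamma^T\le2H(\kappa(\pi')+1/N)$. Insert this into (15) and subtract from (14). ∎

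## Appendix D. Statistical Rate in Stochastic Dynamics

As in Zhu and Zhang (2023), suppose that $P$ belongs to a known finite class $\mathcal P$. Fit $\hat P\in\mathcal P$ by maximum likelihood on a separate sample of $N$ transitions. Then run (4) and (5) with $A_V$ replaced by $\hat A_V=r+\gamma\hat PV-V$.

**Theorem 3.** *Let $p=2$, let Assumptions 1–3 hold, and suppose $\ell=\log(8|\mathcal V||\Pi||\mathcal P|/\delta)\le N$. With probability at least $1-\delta$, every $\pi$ with $d^\pi\ll\mu$ satisfies*

$$J(\pi)-J(\hat\pi)\lesssim\alpha C+V_{\max}\Lambda\Big(\frac{V_{\max}}{\alpha}+H^2C\Big)\sqrt{\frac\ell N}.$$

*The choice $\alpha=V_{\max}C^{-1/2}(\ell/N)^{1/4}$ gives the rate $\tilde O(N^{-1/4})$.*

*Proof.* Let $\zeta(z)=\int\big(\sqrt{d\hat P(\cdot\mid z)}-\sqrt{dP(\cdot\mid z)}\big)^2\in[0,2]$. For a fixed kernel in place of $\hat P$, the square root of its likelihood ratio against $P$ has mean at most $\exp(-N\mathbb E_\mu\zeta/2)$. By Markov's inequality and a union bound, $\mathbb E_\mu\zeta\le2\ell/N$ with probability at least $1-|\mathcal P|e^{-\ell}$. Condition on such a $\hat P$.

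For bounded $F$, the Cauchy–Schwarz inequality gives

$$
|(\hat P-P)F|\le2\sqrt{\zeta\,P(F^2)}+\|F\|_\infty\zeta. \tag{16}
$$

Keep the notation of Appendix B.2. Set $e_V=(\hat A_V-A_V)/\alpha$ and $\hat R_V=R(\hat A_V/\alpha,A^*/\alpha)$. Then (11) becomes

$$
\hat L(V)-\hat L(V_\alpha^*)=\hat{\mathbb E}_0Y+\hat{\mathbb E}\big[X+w^*(e_V-e_{V_\alpha^*})+\hat R_V-\hat R_{V_\alpha^*}\big]. \tag{17}
$$

*Remainder terms.* By (16), $e_V^2\le3B^2\zeta$. Since $\omega$ is 1-Lipschitz, $\hat R_{V_\alpha^*}\le e_{V_\alpha^*}^2/2$. Since $|u+e_V|\le2V_{\max}/\alpha$ and $B\ge2C$, Lemma 4(ii) gives

$$\hat R_V\ge w^*(u+e_V)^2/B\ge(q-e_V^2)/2.$$

*Cross term.* Let $S=w^*\gamma^2P(\Delta^2)/(4H^2B)\in[0,CB]$. Applying (16) to $\Delta$,

$$w^*|e_V-e_{V_\alpha^*}|\le S/32+129H^2CB\zeta.$$

Let $\|\cdot\|$ be the $L^2(d^*)$ norm. The flow constraint gives $\gamma\,\mathbb E_{d^*}P(\Delta^2)\le\|\Delta\|^2$. As $\Delta=\gamma P\Delta-u$, we get $\|\Delta\|\le\sqrt\gamma\|\Delta\|+\|u\|$, and hence $\|\Delta\|\le2H\|u\|$. Therefore $\mathbb E_\mu S\le Q$.

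*Concentration.* At $V=\hat V$, the left side of (17) is nonpositive. The preceding bounds give

$$\tfrac12\hat{\mathbb E}\hat R_{\hat V}\le-\hat{\mathbb E}_0Y-\hat{\mathbb E}\big[X+q/4-S/32\big]+(3B^2+129H^2CB)\,\hat{\mathbb E}\zeta.$$

The moment bounds in Appendix B.2 did not use determinism. So (9) gives the following for all $V$, except with probability $(4|\mathcal V|+1)e^{-\ell}$:

$$\hat{\mathbb E}_0Y+\hat{\mathbb E}X\ge-\frac Q{16}-\frac{64CB\ell}N,\qquad \hat{\mathbb E}q\ge\frac Q2-\frac{2CB\ell}N,$$

$$\hat{\mathbb E}S\le2Q+\frac{CB\ell}N,\qquad \hat{\mathbb E}\zeta\le\frac{6\ell}N.$$

The multiples of $Q$ cancel, leaving $\hat{\mathbb E}\hat R_{\hat V}\lesssim(B^2+H^2CB)\ell/N$. By Lemma 4(i),

$$\hat{\mathbb E}h\lesssim(V_{\max}/\alpha+H^2C)\sqrt{\ell/N}.$$

Lemmas 2 and 3 complete the proof. The failure probabilities sum to at most $\delta$. ∎

## Appendix E. Proof of the Lower Bound

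We give one family of instances for each summand in (8). Throughout, $\gamma=1/2$. Since $\rho$ is known, samples from it carry no information.

Each state has one, two or four *moves*, and the four actions are divided equally among them. Every policy we specify splits the probability of a move equally among its actions. Density ratios can therefore be computed at the level of moves. The states $\top$ and $\bot$ are absorbing.

### E.1 The Regularization Term

**Construction.** The initial state is uniform on $v_1,\dots,v_{2N}$. Each $v_j$ has two moves, and an independent uniform bit decides which leads to $\top$ and which to $\bot$. The behavior policy takes the move to $\top$ with probability $1/(2m)$, where $m\in[1,C]$. Define

$$a_+=\alpha f'(m)\ge0,\qquad a_-=\alpha f'\Big(\frac m{2m-1}\Big)\le0,\qquad r_\top=2(a_+-a_-).$$

The quantity $r_\top$ is continuous and increasing in $m$, and vanishes at $m=1$. Choose the largest $m\le C$ with $r_\top\le1$. Since $f'(C)\ge(C-1)C^{p-2}\ge C^{p-1}/2$, we have $r_\top\ge\min\{1,\alpha C^{p-1}\}$. The reward is $r_\top$ at $\top$ and zero elsewhere.

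**Verification of the assumptions.** The uniform policy has ratio $m$ on all moves into $\top$, and ratio $m/(2m-1)$ on all moves into $\bot$. Set

$$V(v_j)=V(\bot)=-2a_-,\qquad V(\top)=2a_+-4a_-.$$

Then $0\le V\le2$. Moreover, $A_V=a_+$ on moves into $\top$ and $A_V=a_-$ on moves into $\bot$. By Proposition 1, Assumptions 1–3 hold with $\mathcal V=\{V\}$ and $\Pi$ consisting of the uniform policy. Neither class depends on the bits. The optimal policy has ratio at most $2m\le2C$.

**Risk.** The state marginal of $\mu$ does not depend on the bits. At least half of the states $v_j$ are unsampled, and their bits remain uniform given the data. So the learner moves to $\bot$ with average probability at least $1/4$. Its expected suboptimality is at least

$$
r_\top/8\ge\tfrac18\min\{1,\alpha C^{p-1}\}. \tag{18}
$$

Put $\psi(w)=\alpha w^{p-1}/(p-1)$. If $\psi(C)>1/32$, then (18) is at least $(p-1)/256$, which proves (8). **From now on, assume $\psi(C)\le1/32$.**

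### E.2 The Statistical Term

Set

$$\eta=\frac{p-1}{64}\min\Big\{1,\Big(\frac{CK}{\alpha N}\Big)^{1/p}\Big\},\qquad M=2N^2.$$

Let $T$ be the largest integer with $2^{-T}\ge16\psi(8\eta)$. Since $\psi(8\eta)\le\psi(C)\le1/32$, we have $T\ge1$.

**One block.** A block has parameters $\sigma\in\{1,2\}$ and $\theta\in\{0,1\}^M$. Write $\bar\sigma=3-\sigma$. Its states are $\top$, $\bot$, two corridors $c_{b,1},\dots,c_{b,T}$ for $b\in\{1,2\}$, and $M$ cells. Cell $j$ consists of a hub $o_j$, a fork $v_j$, and four relays $y_{j,b}^k$ with $b\in\{1,2\}$ and $k\in\{0,1\}$.

The reward is $1$ at $\top$, $0$ at $\bot$, and $1/2$ elsewhere. Each hub has initial probability $(1-\eta)/M$ and each fork has initial probability $\eta/M$. The moves and the behavior policy are as follows.

| State | Destinations of its moves | Behavior probabilities |
|---|---|---|
| $o_j$ | $\top,\ v_j,\ y_{j,1}^{1-\theta_j},\ y_{j,2}^{1-\theta_j}$ | $\frac1{1-\eta}\big(\frac14+\eta,\ \frac12-2\eta,\ \frac18,\ \frac18\big)$ |
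| $v_j$ | $y_{j,1}^{\theta_j},\ y_{j,2}^{\theta_j}$ | $\frac12,\ \frac12$ |
| $y_{j,\sigma}^{\theta_j}$ | $c_{\sigma,1}$ | $1$ |
| $y_{j,\bar\sigma}^{1-\theta_j}$ | $c_{\bar\sigma,1}$ | $1$ |
| the other two relays | $\bot$ | $1$ |
| $c_{b,t}$ with $t<T$ | $c_{b,t+1}$ | $1$ |
| $c_{\sigma,T}$ | $\top,\ \bot$ | $8\eta/C,\ 1-8\eta/C$ |
| $c_{\bar\sigma,T}$ | $\bot,\ \bot$ | $8\eta/C,\ 1-8\eta/C$ |

Call the first move at each $c_{b,T}$ *rare*.

**The data distribution.** The expected discounted visit counts of the behavior policy equal $2\mu$. Each fork has count $\big(\eta+\frac12(\frac12-2\eta)\big)/M=1/(4M)$. Each relay has count $1/(16M)$, and $c_{b,t}$ has count $2^{-t-4}$. The total inflows to $\top$ and $\bot$ are also the same for all parameters. Thus $\mu$ does not depend on $(\sigma,\theta)$.

By the maximality of $T$ and the choice of $\eta$, the two rare moves have total $\mu$-mass

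$$
\frac{\eta\,2^{-T-1}}C\le\frac{16\eta\,\psi(8\eta)}C=\frac{2\alpha(8\eta)^p}{(p-1)C}\le\frac K{4N}. \tag{19}
$$

**The regularized optimal policy.** Let $\pi_\sigma$ move to $\top$ at every hub, take move $\sigma$ at every fork, take the rare move at $c_{\sigma,T}$, and act uniformly elsewhere. It does not depend on $\theta$, and it maximizes $J$. On the moves it visits, its ratio $w=d^{\pi_\sigma}/\mu$ equals:

- $(1-\eta)/(1/4+\eta)\le4$ at the hubs;
- $8\eta$ on the first $T+1$ moves of the path from a fork;
- $C$ on the rare move;
- a weighted average of the hub ratio and $C$ at $\top$.

Hence $w\le C$.

**A dual solution independent of $\theta$.** For each state $x$ visited by $\pi_\sigma$, define

$$W(x)=\sum_{t\ge0}2^{-t}\big(r(x_t)-\psi(w(z_t))\big),$$

where the sum follows the path of $\pi_\sigma$ from $x$. Give the unvisited relay $y_{j,\sigma}^{1-\theta_j}$ the same value as $y_{j,\sigma}^{\theta_j}$. Set $W=1$ on all relays and corridor states of branch $\bar\sigma$, and set $W(\bot)=0$. The resulting function depends on $\sigma$ but not on $\theta$.

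By construction, $A_W=\psi(w)$ on visited moves. Since $\psi(C)\le1/32$, we have:

- $15/16\le W\le2$ away from $\bot$;
- $W\ge5/4$ at hubs;
- $W\le5/4$ at forks and relays.

The path from a fork reaches $\top$ at time $T+2$, so the choice of $T$ gives

$$W(v_j)\ge1+2^{-T-2}-2\psi(8\eta)-2^{-T}\psi(C)\ge1.$$

We now check that $A_W\le0$ on every unvisited move.

- A move from $x$ into $\bot$ has $A_W=r(x)-W(x)\le0$.
- A move into a state of corridor $\bar\sigma$ has $A_W=\frac12+\frac12-1=0$.
- Move $\bar\sigma$ at a fork has $A_W=1-W(v_j)\le0$.
- An unvisited move at a hub has $A_W\le\frac12+\frac58-\frac54<0$.

Let $V_\sigma=W+2\alpha/(p-1)=W+2\psi(1)$, which takes values in $[0,3]$. Then $A_{V_\sigma}=A_W-\alpha/(p-1)$, so on every move

$$\omega(A_{V_\sigma}/\alpha)=\big((p-1)A_W/\alpha\big)_+^{1/(p-1)}=w.$$

By Proposition 1, $\pi_\sigma$ solves (3) and $V_\sigma$ is a dual solution.

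**The full instance.** Take $K$ disjoint blocks, each with initial probability $1/K$ and with independent uniform parameters. Let $\mathcal V$ and $\Pi$ consist of the $2^K$ blockwise combinations of the $V_\sigma$ and the $\pi_\sigma$. These classes are the same for every instance. The last display holds in each block, so Assumptions 1–3 hold.

**Risk.** Fix a block and condition on the parameters of the others. Let $E$ be the event that the data contain no rare move of this block, and that no two samples start in the same cell of this block. In the full instance, the mass in (19) is divided by $K$. Therefore

$$\Pr(E^c)\le\frac14+\frac{N^2}{2M}=\frac12.$$

The sampled state–action pairs are independent of $(\sigma,\theta)$, and they determine $E$. Condition on any such sequence in $E$. The successors in this block then have the following law.

- A move from $o_j$ or $v_j$ into branch $b$ has a successor uniform on $\{y_{j,b}^0,y_{j,b}^1\}$.
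- A move from a relay of branch $b$ has a successor uniform on $\{c_{b,1},\bot\}$.
- Every other sampled move has a successor that does not depend on $(\sigma,\theta)$.

The random successors are independent, because they involve different bits $\theta_j$. This description is the same for both values of $\sigma$. Hence, on $E$, the parameter $\sigma$ remains uniform given the data.

It follows that at each fork the learner takes move $\bar\sigma$ with expected probability at least $1/4$. That move yields discounted reward $3/4$, while the optimal value at the fork is at least $1$. The forks have total initial probability $\eta$, so

$$
\mathbb E\big[J(\pi^*)-J(\hat\pi)\big]\ge(1-\gamma)\,\eta\cdot\frac14\cdot\frac14=\frac{p-1}{2048}\min\Big\{1,\Big(\frac{CK}{\alpha N}\Big)^{1/p}\Big\}. \tag{20}
$$

The bounds (18) and (20) are averages over instances, so each holds for some instance in its family. The larger of the two is at least the right side of (8). This proves Theorem 2. ∎
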